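# Observable Paradigm Shifts: Two-Player Learning of Approximate Equilibrium from Arbitrary Priors Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Norman's (2012) model of almost-rational learning, Bayesian players occasionally redraw beliefs that are wrong, but the redraw is triggered by something they cannot observe. We require the trigger to use only a player's own information, and to be unlikely to fire if his belief is true. For two players with logit responses, whether such triggers can deliver approximate Nash equilibrium from all priors is independent of the usual axioms of set theory. Under the continuum hypothesis or Martin's axiom, suitable triggers and redraws give almost sure convergence in every finite game. In a Silver forcing extension, no triggers with false-alarm probability below one half give even convergence in probability in a $2\times2$ coordination game with small noise. Borel triggers fail in that game without any extra axiom.

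*Journal of Economic Literature* Classification: C73; D83.

Key Words: Repeated games; Bayesian learning; paradigm shifts; testing; continuum hypothesis; forcing.

## 1 Introduction

Norman (2012) proposes a way around the grain-of-truth assumption of Kalai and Lehrer (1993). Players start from any priors and update them by Bayes' rule, but a player whose belief is wrong occasionally undergoes a "paradigm shift" and draws a new one. Here "wrong" means that true play is not $\varepsilon$-absolutely continuous with respect to the belief, in a sense adapted from Sandroni (1998). This is a fact about the opponents' strategies, which the player does not see. Can equilibrium be learned by players who must decide when to shift from what they do see?

The question needs some discipline, since a player could simply discard his prior for a convenient one. Norman's players never shift when their beliefs are true, and he defends shifts by Weinstein's (2011) argument that a decision-maker who thinks a shift unlikely is nearly immune to Dutch books. We therefore call a trigger *$\alpha$-cautious* if every belief assigns probability at most $\alpha$ to its own eventual abandonment.

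This paper shows that, for two logit players, the question cannot be settled in ZFC, the Zermelo–Fraenkel axioms with choice. Under the continuum hypothesis or Martin's axiom, arbitrarily cautious triggers lead almost surely from every pair of priors to approximate equilibrium, in every finite game (Theorem 1). The redraws need only be countably supported and reach the neighborhood of each stationary belief. Yet it is consistent with ZFC that, in every game with two logit equilibria, all $\alpha$-cautious triggers with $\alpha<1/2$ fail. For some priors, with probability at least about $1-2\alpha$, nobody ever shifts and the players miscoordinate at infinitely many dates (Theorem 2). Independence follows (Theorem 3). The successful triggers are not constructive, and this is unavoidable: in a coordination game, Borel triggers can leave both players wrong at every date (Proposition 1).

Earlier convergence results avoid the difficulty by restricting beliefs. Foster and Young (2003) use observable tests, but their hypotheses have finite memory, and even true ones are eventually rejected. Noguchi (2015) obtains almost sure convergence to approximate equilibrium without shifts, from specially constructed priors. Norman (2022) obtains positive results under a learnability condition on beliefs.

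Our methods are closer to the literature on testing experts. Dekel and Feinberg (2006) use Baire category and the continuum hypothesis to construct a nonmanipulable test, and Olszewski and Sandroni (2009) show that the hypothesis can be dropped. In our problem it cannot simply be dropped. We borrow the category idea, and combine it with Sierpiński's device of well-ordering a set so that, of any two elements, one can guard against the other (see Freiling 1986). Independence phenomena are known for families of orthogonal measures (Maharam 1982) and for a statistical learning problem (Ben-David et al. 2019). We know of no earlier one for the learning of equilibrium.

## 2 Bayesian Learning with Observable Paradigm Shifts

Two players repeat a stage game with finite action sets $X_1,X_2$ and payoffs $u_i:X\to[0,1]$, where $X=X_1\times X_2$, at dates $t=0,1,\dots$. Player $i$'s opponent is $j$. Discount factors satisfy $0<\rho_i\le\bar\rho<1$, and repeated-game payoffs are normalized by $1-\rho_i$. Play is publicly observed. We write $h_t$ for the history before date $t$, $H$ for the set of finite histories, $hg$ for concatenation and $|h|$ for length. The distance $\|p-q\|=\max_E|p(E)-q(E)|$ is total variation.

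A *strategy* for $i$ is a map $H\to\Delta(X_i)$. A *belief* of $i$ is a strategy $b$ for $j$. By Kuhn's theorem every prior over $j$'s strategies is equivalent to a belief, and Bayesian updating amounts to reading off $b(h_t)$. A belief is *open-loop* if $b(h)$ depends only on $|h|$, and *stationary* if it is constant.

Fix a noise level $\eta>0$. Player $i$'s perturbed best response to $b$ is the logit response $A_i(b)$ (McFadden 1981, Rust 1987), given by the unique bounded solution of

$$Q(h,x_i)=\sum_{x_j}b(h)(x_j)\,[u_i(x)+\rho_iV(hx)],\qquad V(h)=\eta\log\sum_{x_i}e^{Q(h,x_i)/\eta},$$

$$A_i(b)(h)(x_i)=e^{(Q(h,x_i)-V(h))/\eta}.$$

It maximizes discounted payoff plus $\eta$ times entropy, so it is an $\eta\log|X|$-best response after every history. Let $L_i(q)(x_i)\propto e^{u_i(x_i,q)/\eta}$ be the static logit response. A *logit equilibrium* is a pair $x^*$ with $x_i^*=L_i(x_j^*)$ for both players. One exists by Brouwer's theorem.

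**Lemma 1** *There is $\kappa>0$, and for each $\gamma>0$ there are $\delta(\gamma)\in(0,\gamma]$ and an integer $K(\gamma)$, depending on the game only through $X$, $\eta$ and $\bar\rho$, such that:*

*(a) $A_i(b)(h)$ gives every action probability at least $\kappa$.*

*(b) If $\|b(hg)-b'(hg)\|\le\delta(\gamma)$ whenever $|g|<K(\gamma)$, then $\|A_i(b)(h)-A_i(b')(h)\|\le\gamma$.*

*(c) If $b$ is open-loop, then $A_i(b)(h)=L_i(b(h))$.*

*(d) Every $A_i$ can be approximated, uniformly in $b$ and $h$, from the countable set $\mathcal A_i$ of response maps with rational payoffs and discount factor.*

**Proof.** Both $Q$ and $V$ lie in $[0,\bar V]$, where $\bar V=(1+\eta\log|X|)/(1-\bar\rho)$. This gives (a). The map $Q\mapsto V$ is 1-Lipschitz in the sup norm. Iterating the recursion $K$ times, beliefs that are $\delta$-close for $K$ steps yield values of $Q(h,\cdot)$ within $\bar V\delta/(1-\bar\rho)+\bar\rho^K\bar V$ of each other, which gives (b). Similarly, changing $(u_i,\rho_i)$ to $(u_i',\rho_i')$ changes $Q$ by at most $(\max|u_i-u_i'|+|\rho_i-\rho_i'|\bar V)/(1-\bar\rho)$, which gives (d). Under an open-loop belief $V$ depends only on the date, which gives (c). ■

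Each player adopts his prior at date 0. If he enters date $t$ with a belief $b$ adopted at date $s<t$, he *shifts* with probability $\pi_i(b,s,h_t)$. In that case he adopts a new belief drawn from a *redraw measure* $f_i(\cdot\mid h_t)$. He then plays the logit response to his current belief. The two players randomize independently. We call $\pi_i$ his *trigger*. It may be any function, but the opponent's belief is not among its arguments.

The trigger is *$\alpha$-cautious* if, for every $b$, $s$ and $h_s$, the probability of ever abandoning $b$ is at most $\alpha$ when the opponent actually follows $b$ from $h_s$ on.

We take redraw measures to be countably supported, so that the process is well defined for all triggers. They are *stationarily flexible* if for each $\nu>0$ there is $f_*(\nu)>0$ such that every $f_i(\cdot\mid h)$ gives mass at least $f_*(\nu)$ to each $\nu$-ball of stationary beliefs. Any fixed measure that charges all rational stationary beliefs qualifies.[^1]

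[^1]: Norman's flexibility, which concerns balls in the product topology, would not suffice for Theorem 1. It can be met by beliefs that, from some date on, predict one action with certainty. By Lemma 1(a), every such belief is eventually wrong by at least $\kappa$.

Following Sandroni (1998), the weak distance between two laws of future play is $d=\sum_{k\ge1}2^{-k}d_k$, where $d_k$ is their total variation distance over the next $k$ periods. Let $b^1,b^2$ be the beliefs held at date $t$, and let $a_i=A_i(b^i)$. The date is *$\varepsilon$-equilibrated* if, starting from $h_t$,

- for each $i$, the laws induced by $(a_i,b^i)$ and by $(a_i,a_j)$ are within weak distance $\varepsilon$, and
- $(a_1,a_2)$ is an $(\varepsilon+\eta\log|X|)$-Nash equilibrium of the repeated game.

The first condition implies that each *forecast error* $\|b^i(h_t)-a_j(h_t)\|$ is at most $\varepsilon$.

## 3 Equilibrium Convergence

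Let $\mathfrak c$ be the cardinality of the continuum, and consider the following axiom.

**(B)** *The Cantor space $\{0,1\}^{\mathbb N}$ is not the union of fewer than $\mathfrak c$ meager sets.*

It follows from the continuum hypothesis by Baire's theorem, and also from Martin's axiom (see Kunen 1980).

**Theorem 1** *Assume (B), and fix $X$, $\eta$, $\bar\rho$ and $\varepsilon,\alpha\in(0,1)$. Each player has an $\alpha$-cautious trigger, with values in $\{0,\alpha\}$ and depending on his own payoffs and discount factor but not his opponent's, such that the following holds. For all payoffs, discount factors, priors and stationarily flexible redraw measures, almost surely there are finitely many shifts and all but finitely many dates are $\varepsilon$-equilibrated.*

We first construct the triggers. Put

$$\varepsilon'=\frac{\varepsilon(1-\bar\rho)}4,\qquad \theta_1=\frac{\delta(\varepsilon'/4)}2,\qquad \theta_2=\frac{\delta(\theta_1/4)}5,\qquad \theta_3=\frac{\delta(\theta_2/4)}5,$$

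and choose $M$ with $e^{-4\theta_3M}\le\alpha/4$. Each belief has a *tolerance* $\theta$. This is $\theta_1$ for the stationary beliefs of player 1, $\theta_2$ for the stationary beliefs of player 2, and $\theta_3$ for all other beliefs.

A *bet* against $i$'s belief $b$ is a map $e$ from histories to subsets of $X_j$. Its *gain* at date $t$ is zero if $e(h_t)=\emptyset$, and is otherwise

$$G_t(e)=\mathbf 1\{j\text{'s action at date }t\text{ lies in }e(h_t)\}-b(h_t)(e(h_t))-\theta .$$

Each belief will come with a list of bets $e_1,e_2,\dots$. If $b$ was adopted at date $s$, then for $k\ge1$ and $r\ge s$, *alarm $(k,r)$ rings* at date $t>r$ if

$$\sum_{l=r}^{t-1}G_l(e_k)>s!+M(k+r).\tag{1}$$

The trigger equals $0$ until some alarm has rung, and $\alpha$ from then on.

In the next two lemmas, a player adopts $b$ at date $s$ and keeps it forever. The opponent behaves arbitrarily, and $y_t$ is the conditional law of his date-$t$ action given all previous events, including private draws. A date $t\ge s$ is *off* if $\|b(h_t)-y_t\|>\theta/2$.

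**Lemma 2** *Whatever the list, the probability that there are at most $s!$ off dates and yet some alarm rings is at most $\alpha2^{-s}$. In particular, the trigger is $\alpha$-cautious.*

**Proof.** Fix $(k,r)$, and let $Z_t$ be the sum in (1) restricted to dates that are not off. When a bet is placed at such a date, its gain has conditional mean at most $-\theta/2$ and lies in an interval of length one. By Hoeffding's lemma, $e^{4\theta Z_t}$ is a supermartingale. Hence $\sup_tZ_t>M(k+r)$ has probability at most $(\alpha/4)^{k+r}$. Each off date adds at most 1 to the sum in (1). So the event in question has probability at most $\sum_{k\ge1}\sum_{r\ge s}(\alpha/4)^{k+r}\le\alpha2^{-s}$. If the opponent follows $b$, no date is off. ■

Given a rival strategy $c$ for $j$ and a margin $\beta>0$, define the bet

$$e[c,\beta](h)=\begin{cases}\{x_j:c(h)(x_j)>b(h)(x_j)\}&\text{if }\|c(h)-b(h)\|>\beta,\\ \emptyset&\text{otherwise.}\end{cases}$$

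Whenever this bet is placed, its gain has conditional mean at least

$$\beta-\theta-\|y_t-c(h_t)\|.\tag{2}$$

**Lemma 3** *Let $\zeta=\limsup_t\|y_t-c(h_t)\|$. Almost surely, if $\limsup_t\|b(h_t)-y_t\|>\theta+2\zeta$, then the cumulative gain of $e[c,\beta]$ tends to $+\infty$ for some rational $\beta$.*

**Proof.** On this event there is a rational $\beta$ with $\theta+\zeta<\beta<\limsup_t\|b(h_t)-c(h_t)\|$. The bet $e[c,\beta]$ is placed infinitely often, and (2) is eventually bounded below by a positive number. Apply the strong law for bounded martingale differences along the dates at which it is placed. ■

A *type* consists of a player $i$, his payoffs and discount factor, and a belief $b$. Its strategy is $a_i=A_i(b)$. There are $\mathfrak c$ types. Well-order the types of both players together so that each has fewer than $\mathfrak c$ predecessors. The list of a type has three parts.

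1. The first $k_0$ places hold the bets $e[c,3\theta]$, with $c$ in a fixed finite $\theta_3$-net of $j$'s stationary strategies.
2. The remaining odd places hold the bets $e[A(a_i),\beta]$, for $A\in\mathcal A_j$ and rational $\beta>0$. These rivals describe an opponent who forecasts $i$ correctly.
3. The remaining even places are filled using the next lemma, which is our only use of (B).

**Lemma 4** *The remaining places can be filled so that the following holds for the strategy $a_j$ of every earlier type of player $j$, and every history $h$. If $(a_i,a_j)$ is played from $h$ on, then almost surely on the event*

$$F=\{\limsup_t\|b(h_t)-a_j(h_t)\|>\theta\},$$

*inequality (1) holds with $s=r=|h|$ for some $k$ and $t$. It then holds for every $s\le r$ as well.*

**Proof.** A filling $\ell$ specifies one bit for each remaining place, history and action of $j$, so the fillings form a Cantor space. Fix $a_j$ and $h$. Let $\Phi(\ell)$ be the probability that $F$ occurs and that (1) holds with $s=r=|h|$ for some $t$ and some remaining place $k$.

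If we restrict to $k,t\le n$, this probability depends on finitely many bits of $\ell$. So $\Phi$ is a supremum of continuous functions, and is lower semicontinuous. Clearly $\Phi\le\Pr(F)$. By Lemma 3 with $\zeta=0$, equality holds whenever $\ell$ includes $e[a_j,\beta]$ for every rational $\beta>0$, and such fillings are dense. Therefore

$$\{\Phi=\Pr(F)\}=\bigcap_n\{\Phi>\Pr(F)-1/n\}$$

is a dense $G_\delta$. There are fewer than $\mathfrak c$ pairs $(a_j,h)$, so by (B) some filling lies in all of these sets. ■

Patient players also care about histories just off the path of play. The following fact deals with them.

**Lemma 5** *Fix $W\subset H$ and $K\ge1$. Almost surely, if $h_t\in W$ for only finitely many $t$, then only finitely many $t$ have $h_tg\in W$ for some $g$ with $|g|<K$.*

**Proof.** By Lemma 1(a), play continues from $h_t$ along $g$ with conditional probability at least $\kappa^{2K}$. Apply Lévy's conditional Borel–Cantelli lemma for each $g$, along each residue class of $t$ modulo $K$. ■

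**Proof of Theorem 1.** *Step 1: if shifts stop, forecasts become accurate.* At any date there are countably many possible states, consisting of the history, the two beliefs and their adoption dates. Condition on one, and consider the process in which both beliefs are kept forever. The actual process agrees with it until the next shift, and an alarm is almost surely followed by a shift. It therefore suffices to study this process on the event that no alarm ever rings.

Let $i$ be the player whose type is later in the well-ordering. By Lemma 4,

$$\limsup_t\|b^i(h_t)-a_j(h_t)\|\le\theta_1<\delta(\varepsilon'/4).$$

Lemma 5 and Lemma 1(b) now give

$$\limsup_t\|a_i(h_t)-A_i(a_j)(h_t)\|\le\varepsilon'/4.$$

By Lemma 1(d), the second part of $j$'s list contains rivals that are uniformly as close as we please to $A_i(a_j)$. Since none of $j$'s alarms rings, Lemma 3 yields

$$\limsup_t\|b^j(h_t)-a_i(h_t)\|\le\theta_1+\varepsilon'/2<\varepsilon'.$$

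Thus both forecast errors are eventually at most $\varepsilon'$. By Lemma 5, for each $K$ the same is eventually true at all $h_tg$ with $|g|<K$. Whatever strategy a player uses, his belief and the truth then induce laws with $d_k\le k\varepsilon'$ for $k\le K$. The weak distance is therefore at most $2\varepsilon'+2^{-K}$, and his gain from deviating is at most

$$\eta\log|X|+\frac{2\varepsilon'}{1-\bar\rho}+2\bar\rho^K.$$

Taking $K$ large shows that all late dates are $\varepsilon$-equilibrated.

*Step 2: each late shift has a chance of being the last.* Fix a logit equilibrium $x^*$, and put $\nu=\delta(\theta_3/4)$ and $\varphi=f_*(\nu)$. Call a belief $q$ of player $i$ *good* if it is stationary and within $\nu$ of $x_j^*$. Each draw is good with probability at least $\varphi$. For good $q$,

$$\|q-x_j^*\|\le\theta_3/4,\qquad\|L_i(q)-x_i^*\|\le\theta_3/4.\tag{3}$$

So no date is off for either player while both hold good beliefs.

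Suppose that $i$ shifts at date $s$. Condition on everything that precedes the date-$s$ draws, including who shifts. We claim that for all $s$ beyond some fixed $s_0$, with probability at least $\varphi^2/2$,

- if $i=1$, player 1 never shifts again;
- if $i=2$, either player 2 never shifts again or player 1 shifts at some later date.

There are three cases.

(i) *Both players shift at $s$.* With probability at least $\varphi^2$ both draw good beliefs. By Lemma 2, an alarm then rings with probability at most $2\alpha2^{-s}$.

(ii) *Only player 2 shifts, and player 1 holds a stationary belief.* Player 1 uses a constant mixed action until he shifts. With probability at least $\varphi$, player 2 draws a stationary belief within $\nu\le\theta_2/2$ of that action. By Lemma 2, the probability that one of his alarms then rings no later than player 1's next shift is at most $\alpha2^{-s}$.

(iii) *Only $i$ shifts, and either $i=1$ or $j$'s belief is not stationary.* With probability at least $\varphi$, player $i$ draws a good belief $q$. Condition on this. Let $\theta$ be the tolerance of $q$, and $\theta'$ the tolerance of $j$'s belief $b$. By the choice of tolerances, $5\theta'\le\delta(\theta/4)$. Put $K=K(\theta/4)$.

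Consider an auxiliary process. In it, $i$ keeps $q$ forever, while $j$ follows his trigger until his next shift, at date $\tau\le\infty$, and keeps the new belief forever. Let $\tau_0\le\tau$ be the first date from $s$ on by which an alarm against $b$ has rung. Let $N$ and $N_0$ count the dates that are off for $i$ in $[s,\tau)$ and $[s,\tau_0)$ respectively. Then $\mathrm EN\le\mathrm EN_0+1/\alpha$.

Choose $c$ in the net within $\theta_3$ of $i$'s constant action $L_i(q)$. Let $W$ be the set of histories at which $j$'s bet $e[c,3\theta']$ is placed. By (2), each placement has expected gain at least $\theta_3$. Since $b$ was adopted before $s$, the cumulative gain of this bet from $s$ up to $\tau_0$ never exceeds

$$T=(s-1)!+M(k_0+s)+1.$$

Optional stopping gives

$$\mathrm E\,\#\{t\in[s,\tau_0):h_t\in W\}\le T/\theta_3.\tag{4}$$

Outside $W$ we have $\|b(h)-x_i^*\|\le3\theta'+\theta_3+\theta_3/4\le5\theta'$. Suppose that $t<\tau$ and that no $h_tg$ with $|g|<K$ lies in $W$. By Lemma 1(b) and (c), $j$'s mixed action at $t$ is within $\theta/4$ of $x_j^*$. By (3), the date is then not off for $i$. It follows that, for each $t\ge s$,

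$$\kappa^{2K}\Pr(t<\tau_0,\ t\text{ is off})\le\sum_{l=0}^{K-1}\Pr(t<\tau_0,\ h_{t+l}\in W).$$

Summing over $t$ and using (4) gives $\mathrm EN_0\le\kappa^{-2K}K(T/\theta_3+K)$. Since $T/s!\to0$, Markov's inequality shows that $\Pr(N>s!)\to0$ as $s\to\infty$, uniformly over the states on which we have conditioned.

Let $C$ be the event that $N\le s!$ and that either $\tau=\infty$ or $j$'s new belief is good. Then $\Pr(C)\ge\varphi(1-o(1))$. On $C$, player $i$ has at most $s!$ off dates in all, and $j$ has none from $\tau$ on. By Lemma 2, the probability that $C$ occurs and an alarm rings against $q$, or against $j$'s new belief, is at most $2\alpha2^{-s}$. If no such alarm rings, the actual process agrees with the auxiliary one forever. Including the initial draw of $q$, player $i$ never shifts again with probability at least $\varphi^2-o(1)$. This proves the claim.

*Step 3: shifts stop.* Let $E$ be the event that player 1 shifts infinitely often. By Lévy's zero–one law, its conditional probability tends to 1 almost surely on $E$. By Step 2, that probability is at most $1-\varphi^2/2$ at each of his late shifts. Hence $\Pr(E)=0$. For each $n$, the same argument applies to the event that player 1 does not shift after date $n$ while player 2 shifts infinitely often. So there are almost surely finitely many shifts, and Step 1 completes the proof. ■

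## 4 Failure of Convergence

The results of this section concern only play before the first shift. They hold however new beliefs are chosen, and even if the triggers are tailored to both players' payoffs.

Given $g:\mathbb N\to\mathbb N$, call a set $D$ of positive dates *$g$-sparse* if $n'>g(n)$ whenever $n<n'$ lie in $D\cup\{0\}$. Sparseness passes to subsets and to smaller functions $g$. We first show that a cautious trigger overlooks any sufficiently sparse discrepancy. The idea resembles the "indifferent sets" of Figueira, Miller, and Nies (2009).

**Lemma 6** *Let $\mu$ be a product measure on $X^{\mathbb N}$ whose marginals give each profile probability at least $\kappa^2$. Let $S$ be the decreasing limit of functions $S_n:X^{\mathbb N}\to[0,1]$, where $S_n$ depends only on $h_n$. For every $\gamma>0$ there is $g$ such that*

$$\int S\,d\mu'\ge\int S\,d\mu-\gamma$$

*for every product measure $\mu'$ whose marginals agree with those of $\mu$ outside a $g$-sparse set.*

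**Proof.** Choose $g(n)$ so that $\int(S_{g(n)}-S)\,d\mu\le\gamma(\kappa^2/2)^{n+1}$. Enlarging it if necessary, take the sparse set to be infinite. List it as $t_1<t_2<\cdots$, and put $t_0=0$. Let $\mu_k$ have the marginals of $\mu'$ at $t_1,\dots,t_k$, and those of $\mu$ elsewhere.

With $m=g(t_k)<t_{k+1}$, the measures $\mu_k$ and $\mu_{k+1}$ give $h_m$ the same law. Also $\mu_{k+1}\le\kappa^{-2(k+1)}\mu$ and $t_k\ge k$. Hence

$$\int S\,d\mu_{k+1}=\int S_m\,d\mu_k-\int(S_m-S)\,d\mu_{k+1}\ge\int S\,d\mu_k-\gamma2^{-(k+1)}.$$

So $\int S\,d\mu_k\ge\int S\,d\mu-\gamma$ for all $k$. For fixed $n$ and large $k$, we have $\int S_n\,d\mu'=\int S_n\,d\mu_k\ge\int S\,d\mu_k$. Now let $n\to\infty$. ■

How sparse the discrepancy must be depends on the belief being tested. To escape both players at once, we need two beliefs each of which is too close for the other to detect. This is the content of a second axiom.

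**(S)** *For every assignment of a function $g_z:\mathbb N\to\mathbb N$ to each $z\in\{0,1\}^{\mathbb N}$, there are $z,z'$ such that $\{t:z(t)\ne z'(t)\}$ is infinite, $g_z$-sparse and $g_{z'}$-sparse.*

**Lemma 7** *If ZFC is consistent, then so is ZFC + (S).*

**Proof.** Start from a model $\mathbf V$ of the continuum hypothesis, and force with the countable-support product of $\omega_2$ copies of Silver forcing. A condition is a countable partial function $p:\omega_2\times\mathbb N\to\{0,1\}$ that leaves infinitely many cells *free*, meaning undefined, in each row $\{\xi\}\times\mathbb N$. Conditions are ordered by extension. We need two well-known properties of this forcing (see Chodounský and Guzmán 2019, proof of Theorem 7), and recall their proofs.

*First, $\omega_2$ remains a cardinal.* Given $\aleph_2$ conditions, the $\Delta$-system lemma and the continuum hypothesis yield two that coincide on every row that both use. Their union is a condition, so the forcing has the $\aleph_2$-chain condition.

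*Second, every function $\mathbb N\to\mathbb N$ in the extension is bounded everywhere by one in $\mathbf V$.* Let $p_0$ force that $\dot g$ is such a function. We build conditions $p_0\subset p_1\subset\cdots$ and finite sets of cells $\emptyset=F_0\subset F_1\subset\cdots$, with $F_n$ free in $p_n$.

At stage $n$, go through the finitely many ways of filling $F_n$. For each, add it to the current condition, extend so as to decide $\dot g(n)$, and erase the cells of $F_n$ again. The resulting condition $p_{n+1}$ forces $\dot g(n)\le g(n)$, where $g(n)$ is the largest value decided. Form $F_{n+1}$ by adding one new free cell, arranging that each row used by some $p_m$ is selected infinitely often. Then $\bigcup_np_n$ is a condition, and it forces $\dot g\le g$.

Now let $\mathbf G$ be generic, and let $z_\xi$ be row $\xi$ of $\bigcup\mathbf G$. Distinct rows differ infinitely often, because any condition can be extended to make them differ at an arbitrarily late date.

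Take an assignment $(g_z)$ in $\mathbf V[\mathbf G]$. For each $\xi$, choose $g\in\mathbf V$ with $g\ge g_{z_\xi}$. Any condition can be extended by filling in all but an infinite $g$-sparse set of the free cells in row $\xi$. By genericity, $z_\xi$ therefore extends a partial function $r_\xi\in\mathbf V$ whose free set is $g_{z_\xi}$-sparse.

There are only $\aleph_1$ partial functions from $\mathbb N$ to $\{0,1\}$ in $\mathbf V$. Since $\omega_2$ remains a cardinal, $r_\xi=r_{\xi'}$ for some $\xi\ne\xi'$. Then $z_\xi$ and $z_{\xi'}$ differ infinitely often, but only within the common free set, which is sparse for both. ■

**Theorem 2** *Assume (S), and let the stage game have distinct logit equilibria $x^0$ and $x^1$. For any discount factors, any $\alpha$-cautious triggers and any $\gamma>0$, there are priors and an infinite set $D$ of dates with the following property. With probability at least $1-2\alpha-\gamma$, nobody ever shifts, and at every date in $D$ one player expects and plays $x^0$ while the other expects and plays $x^1$. On this event, no date in $D$ is $\varepsilon$-equilibrated for $\varepsilon<\max_i\|x_i^0-x_i^1\|$.*

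**Proof.** For $z\in\{0,1\}^{\mathbb N}$, let $b_z^i$ be the open-loop belief that $j$ plays $x_j^{z(t)}$ at each date $t$. By Lemma 1(c), the response is to play $x_i^{z(t)}$. If player 1 keeps $b_z^1$ and player 2 keeps $b_{z'}^2$, play has the law

$$\mu_{z,z'}=\bigotimes_t\big(x_1^{z(t)}\otimes x_2^{z'(t)}\big).$$

Along a given path, player $i$ retains $b_z^i$ forever with probability

$$S_i^z=\prod_{t\ge1}\big(1-\pi_i(b_z^i,0,h_t)\big).$$

Caution says that $\int S_i^z\,d\mu_{z,z}\ge1-\alpha$. Apply Lemma 6 to $\mu_{z,z}$ and each of $S_1^z,S_2^z$, with $\gamma/2$ in place of $\gamma$. Let $g_z$ be the maximum of the two resulting functions.

Take $z,z'$ from (S), and let $D$ be the set on which they differ. Outside $D$, the marginals of $\mu_{z,z'}$ agree with those of both $\mu_{z,z}$ and $\mu_{z',z'}$. With priors $b_z^1$ and $b_{z'}^2$, the probability that nobody ever shifts is therefore

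$$\int S_1^zS_2^{z'}\,d\mu_{z,z'}\ge\int S_1^z\,d\mu_{z,z'}+\int S_2^{z'}\,d\mu_{z,z'}-1\ge1-2\alpha-\gamma .$$

On this event, player $i$'s forecast error is $\|x_j^0-x_j^1\|$ at each date in $D$. ■

Consider in particular the *coordination game*, with actions $\pm1$ and a payoff of 1 to both players if they match and 0 otherwise. Identify a mixed action with its mean $m$. Then $L_i(m)=\tanh(m/2\eta)$. If $\eta\le1/4$, there are logit equilibria $(m^*,m^*)$ and $(-m^*,-m^*)$ with $m^*>9/10$, because $\tanh(9/5)>9/10$. Their total variation distance is $m^*$ for each player. At the dates in $D$, the players thus choose opposite actions with probability greater than $9/10$.

**Theorem 3** *In the coordination game, fix rational discount factors and rational numbers $\eta\in(0,1/4]$, $\varepsilon\in(0,9/10]$ and $\alpha\in(0,1/2)$. If ZFC is consistent, it neither proves nor refutes the following statement:*

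> *There are $\alpha$-cautious triggers and redraw measures such that, from every pair of priors, the probability that date $t$ is $\varepsilon$-equilibrated tends to one.*

**Proof.** The continuum hypothesis is consistent with ZFC and implies (B), so it implies the statement by Theorem 1. Axiom (S) is consistent with ZFC by Lemma 7, and refutes the statement by Theorem 2 with $\gamma<1-2\alpha$. ■

For measurable triggers no extra axiom is needed, and the failure occurs at every date. The priors below are draws from a correlated equilibrium (Aumann 1974), whose connection with forecasts that pass tests is familiar from Foster and Vohra (1997).

**Proposition 1** *In the coordination game with $\eta\le1/4$, let the triggers be $\alpha$-cautious and Borel in the belief, for the product topology. There are priors under which, with probability at least $1-2\alpha$, nobody ever shifts and both forecast errors exceed $1/8$ at every date.*

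**Proof.** Put $m=\tanh(1/4\eta)>3/4$. Draw pairs of uniform signs $(z_t,z_t')$ with correlation $1/(2m)$, independently across dates. Let player 1 believe that his opponent's mean action at date $t$ is $z_t/2$, and let player 2 believe that it is $z_t'/2$. Their responses have means $mz_t$ and $mz_t'$. Until someone shifts, each forecast error is therefore at least $(m-1/2)/2>1/8$.

Suppose that both beliefs are kept, and condition on $z$ alone. Player 2's actions are then independent of each other and of player 1's actions, with means $m\,\mathrm E(z_t'\mid z_t)=z_t/2$. This is exactly what player 1 believes. By caution and Fubini's theorem, his trigger ever fires with probability at most $\alpha$ on average over $(z,z')$. The same holds for player 2. So for some $(z,z')$, the probability that either fires is at most $2\alpha$. ■

Theorem 1 cannot be extended to three players. Add to the coordination game a third player who has constant payoffs, and so mixes uniformly, and whose action is irrelevant to the others. Give players 1 and 2 the same sequence $z$, as in Theorem 2, and a correct belief about him. If they keep these beliefs, the law of his date-$t$ forecast depends only on $z(0),\dots,z(t-1)$. As in Oakes (1985), we can choose each $z(t)$ so that he misses player 1's mixed action by at least $m^*/2$ with probability at least $1/2$. The first two players have true beliefs, so one of them shifts with probability at most $2\alpha$. Convergence therefore fails in ZFC for $\alpha<1/4$ and $\varepsilon<m^*/2$.

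The failure in Theorem 2 occurs on a sparse set of dates, which is enough to rule out convergence in probability. We do not know whether ZFC alone provides cautious triggers that lead two players to approximate equilibrium on a set of dates of density one. By Proposition 1, any such triggers would have to be non-Borel.
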